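# DESIGN ADAPTIVE PREDICTIVE INTERVALS: THE OPTIMAL RATE OF CONDITIONAL COVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a predictive interval based on two smooth percentile curves can hold its nominal level. Coverage is conditional on the design and on the point of prediction, and is averaged over the responses and any randomization. The two curves have Hölder smoothness $\beta$ in $d$ covariates. Near each curve the error density is bounded above and below and has Hölder smoothness $\alpha\le\beta$ in the covariates. The tails are arbitrary. For regular designs, at interior or boundary points, the minimax coverage error over all bounded prediction sets is $n^{-\kappa}$ up to logarithmic factors, where

$$\kappa=\frac{\alpha}{d}+\frac{1}{2\beta+d}\min\Big\{\beta-\alpha,\ \frac{\beta d}{2\alpha+d}\Big\}.$$

The exponent has an elbow at $\beta-\alpha=d/2$, and it exceeds the estimation exponent $\beta/(2\beta+d)$ for every $\alpha>0$. It is attained by a randomized correction of local polynomial percentile regression. If $\alpha>0$ and the error density is also infinitely smooth in the response, the exponent becomes $\alpha/d+(\beta-\alpha)/(\beta+d)$.

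*Abbreviated title.* Design adaptive predictive intervals

*AMS 2020 subject classification.* Primary 62G15. Secondary 62G08, 62C20.

*Key words and phrases.* Conditional coverage; Conditional quantile; Local polynomial fit; Minimax rate.

## 1 Introduction

Fan, Hu and Truong (1991) regard predictive intervals as the chief use of percentile regression. Two features of their theory stand out. Smoothness is required of the curve being estimated, while the conditional density need only be continuous in the covariate. Also, the conclusions hold conditionally on the design. Their theorems describe the endpoints of the interval. This paper concerns the probability that the interval contains the next response.

Let $X_1,\dots,X_n\in\mathbb R^d$ be given, and take the point of prediction to be $X_0=0$. The responses $Y_0,\dots,Y_n$ are independent with laws $F(\cdot|X_i)$, and $Y_0$ is unobserved. We write $F$ for both a law and its distribution function. Fix $0<p_1<p_2<1$, and let $m_j(x)$ be the $p_j$th conditional quantile. The ideal interval is $I=[m_1(0),m_2(0)]$.

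A *prediction set* $S$ is a bounded subset of $\mathbb R$ depending measurably on the data and on auxiliary randomization. No common bound is imposed, so every interval with finite endpoints qualifies. Boundedness excludes the useless rule that reports $\mathbb R$ with probability $p_2-p_1$ and the empty set otherwise. For a class $\mathcal P$ of conditional laws, set

$$\varepsilon(S)=\sup_{\mathcal P}\big|P(Y_0\in S)-(p_2-p_1)\big|,\qquad \rho(S)=\sup_{\mathcal P}E\,F(S\triangle I\,|\,0).\tag{1.1}$$

We call these the coverage error and the inaccuracy of $S$.

A percentile curve of smoothness $\beta$ can be estimated at the rate $\delta_n=n^{-\beta/(2\beta+d)}$; see Stone (1980) and Chaudhuri (1991). An error in the endpoints bounds the error in coverage. However, errors of opposite sign may cancel, as they do exactly for the order statistics of a single sample (Wilks, 1941). The question is how much cancellation is possible in regression.

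The difficulty is that smoothness of a percentile is a nonlinear restriction on the conditional law. The conditional distribution function may be much rougher than the percentile curve, and the error density may have no derivative on which to base an expansion. We find the minimax exponent of $\varepsilon(S)$ in this situation, together with the trade-off between $\varepsilon(S)$ and $\rho(S)$.

## 2 Design Adaptive Predictive Limits

Put $J=\lceil\beta\rceil$. Polynomials in $x$ are understood to have degree less than $J$, so $\beta=2$ corresponds to local linear fits.

Fix $A\ge1$. An *$h$-block* is a set $B$ of design points in the shell $h/2<|x|\le h$, equal in number to the dimension of the space of polynomials, such that

$$\sup_{|x|\le h}|Q(x)|\le A\max_{i\in B}|Q(X_i)|\quad\text{for every polynomial }Q.\tag{2.1}$$

Interpolation on a block is unique. Its weights $v_i$ satisfy

$$\sum_{i\in B}v_iQ(X_i)=Q(0),\qquad \sum_{i\in B}|v_i|\le A.\tag{2.2}$$

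Set

$$\Lambda=(\log n)^2,\qquad H=(\Lambda/n)^{1/(2\beta+d)},\qquad h_*=(\Lambda/n)^{1/d},\qquad s=H^\beta/\Lambda,$$

and choose bandwidths with $h_*\le h'\le h/2\le H/4$. Let $\xi,\xi_0,\xi_1,\dots$ be independent variables with a symmetric $C^\infty$ density supported by $[-1,1]$. For a level $p\in\{p_1,p_2\}$ the limit is computed in three steps.

**Pilot fit.** With $\ell(z)=pz^++(1-p)z^-$, let the polynomial $\tilde m$ minimize

$$\sum_{h<|X_i|\le H}\ell\big(Y_i-Q(X_i)\big).$$

For $|X_i|\le h$, form the jittered residuals $Z_i=Y_i-\tilde m(X_i)-s\xi_i$.

**Coverage defect.** Take $k=\lceil nh^d/A\rceil$ disjoint $h$-blocks, and put

$$U=p-\frac1k\sum_B\sum_{i\in B}v_i1(Z_i\le0),\qquad t_0=0.\tag{2.3}$$

**First passage.** Take $K=\lceil nh'^d/A\rceil$ disjoint $h'$-blocks. From the $j$th block draw the index $i$ with probability $|v_i|/A$, and record $Z_j^*=Z_i$ and $\sigma_j=\operatorname{sign}(v_i)$. With the remaining probability put $\sigma_j=0$. Round $KU/A$ at random to a neighboring integer $N$, without bias. Then discard one of the $K$ blocks, chosen uniformly. Let $\tau_1$ be a small constant, specified in Section 3.

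- If $N=0$, put $T=t_0$.
- If $N>0$, let $T$ be the first $t>t_0$ at which $\sum_j\sigma_j1(t_0<Z_j^*\le t)$ reaches $N$. Stop at $t_0+\tau_1$ if this has not yet happened.
- If $N<0$, move to the left in the same way, until $\sum_j\sigma_j1(t\le Z_j^*<t_0)$ reaches $|N|$ or $t=t_0-\tau_1$.

The predictive limit is

$$\hat q=\tilde m(0)+T+s\xi_0.\tag{2.4}$$

Applying this to $p_1$ and $p_2$ gives the interval $\hat S=[\hat q_1,\hat q_2]$.

A scoring step would divide $U$ by an estimate of the error density. The first passage replaces that division. It changes the coverage by almost exactly $U$ on average, even when the density is discontinuous and some of the weights are negative.

## 3 Asymptotic Properties

For $\gamma>0$, let $\|f\|_\gamma$ be the Hölder norm on $\mathbb R^d$. It is the largest of the suprema of the derivatives of order less than $\gamma$ and the Hölder constants, with exponent $\gamma+1-\lceil\gamma\rceil$, of the highest of them. For continuous $f$, let $\|f\|_0=\sup|f|$.

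Fix $\beta>0$, $0\le\alpha\le\beta$, $L\ge2$, $0<\lambda\le1/2$ and $0<\tau\le\min(p_1,p_2-p_1,1-p_2)/8$. Put $\tau_1=\lambda\tau/8$ and $G_j(t|x)=F(m_j(x)+t\,|\,x)$.

**Conditions**

1. For $j=1,2$, $G_j(0|x)=p_j$ and $\|m_j\|_\beta\le L$.

2. On $[-\tau,\tau]$, $G_j(\cdot|x)$ has a density $g_j(\cdot|x)$ with $\lambda\le g_j\le1/\lambda$.

3. $\|g_j(t|\cdot)\|_\alpha\le L$ for every $|t|\le\tau$.

4. For $h_*\le u\le1/A$, there are at least $nu^d/A$ disjoint $u$-blocks, and at most $Anu^d$ design points satisfy $|X_i|\le u$.

5. No design point lies within $h_0=(n\log n)^{-1/d}$ of the origin.

Conditions 1–3 define the class $\mathcal P$. They involve no moments and no smoothness in $t$. Conditions 4 and 5 concern the design, and are verified for random designs in Section 4.3. Condition 5 is used only for lower bounds.

We write $a_n\lesssim b_n$, or $a_n=\tilde O(b_n)$, if $|a_n|\le C(\log n)^Cb_n$ for all large $n$. Here $C$ depends only on the fixed constants.

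**Theorem 1** *Under Conditions 1–5,*

$$n^{-\kappa}\lesssim\inf_S\varepsilon(S)\lesssim n^{-\kappa},\qquad \kappa=\frac{\alpha}{d}+\frac{1}{2\beta+d}\min\Big\{\beta-\alpha,\ \frac{\beta d}{2\alpha+d}\Big\},\tag{3.1}$$

*where the infimum is over all prediction sets. For $\alpha>0$ the upper bound is attained by $\hat S$ with the bandwidths of Section 6. For $\alpha=0$ it is attained by the interval between the two pilot fits.*

Theorem 1 follows from a more detailed result. For $\delta_n\le r\le1$, define

$$\Psi(r)=(nr^2)^{-\beta/d}+\delta_n(nr^2)^{-\alpha/d}+r\,n^{-\alpha/d}.\tag{3.2}$$

**Theorem 2** *(a) Suppose Conditions 1–4 hold and $\alpha>0$. Then*

$$\rho(\hat S)\lesssim(nh^d)^{-1/2},\qquad \varepsilon(\hat S)\lesssim h^\beta+\delta_nh^\alpha+h'^\alpha(nh^d)^{-1/2}.\tag{3.3}$$

*In particular, for $\delta_n\le r\le1$, the choice $h'=h_*$, $h=\max\{2h_*,(nr^2)^{-1/d}\}$ gives $\rho(\hat S)\lesssim r$ and $\varepsilon(\hat S)\lesssim\Psi(r)$.*

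*(b) Suppose Conditions 1–5 hold and $\delta_n\le r\le1$. Every prediction set with $\rho(S)\le r$ satisfies*

$$\varepsilon(S)\gtrsim\min_{\delta_n\le u\le r}\Psi(u).$$

The three terms of (3.2) have different sources.

- A set of inaccuracy $r$ cannot respond fully to a small change that affects far fewer than $r^{-2}$ observations. The first term is the change in the percentile curve that can be confined to so few observations.
- The second term comes from the nonlinearity. The percentile is known only to within $\delta_n$, and over that distance the error density can oscillate. This uncertainty imitates a rough perturbation of the curve itself. It causes the elbow.
- The law at the point of prediction can be altered by about $n^{-\alpha/d}$ without affecting the data. Only the ideal interval is immune, so any departure from it costs coverage. This gives the third term.

The elbow disappears when the density is smooth in the response. Fix constants $L_l\ge1$. Let $\mathcal P_\infty$ consist of the laws in $\mathcal P$ for which $t\mapsto g_j(t|\cdot)$ is infinitely differentiable on $[-\tau,\tau]$ in the norm $\|\cdot\|_\alpha$, with $l$th derivative of norm at most $L_l$ for $l\ge 1$. Let $\varepsilon_\infty(S)$ be the coverage error over $\mathcal P_\infty$.

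**Theorem 3** *Suppose $0<\alpha\le\beta$ and Conditions 4 and 5 hold. For every fixed $\zeta>0$,*

$$n^{-\kappa_\infty}\lesssim\inf_S\varepsilon_\infty(S)\lesssim n^{-\kappa_\infty+\zeta},\qquad \kappa_\infty=\frac\alpha d+\frac{\beta-\alpha}{\beta+d}.$$

*The upper bound is attained by limits of the form (2.4), with a suitable choice of $t_0$ and $U$.*

## 4 Applications

### 4.1 Local Linear Percentile Regression

For $d=1$ and $\beta=2$, all the fits in Section 2 are linear. The exponents are as follows.

| $\alpha$ | 0 | 1/2 | 1 | 3/2 | 2 |
|---|---|---|---|---|---|
| $\kappa$ | 2/5 | 7/10 | 17/15 | 8/5 | 2 |
| $\kappa_\infty$ | – | 1 | 4/3 | 5/3 | 2 |

The case $\alpha=0$ is the counterpart of the assumptions of Fan, Hu and Truong, except that we measure continuity at a fixed distance from the curve and they do so at a fixed response value. In that case, percentile regression is optimal for coverage up to logarithms. Any Hölder continuity in the covariate improves the rate by a power of $n$. Lipschitz continuity already permits a coverage error smaller than $1/n$.

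### 4.2 Homoscedastic Errors

Let $Y=m(X)+e$, where $m$ has smoothness $\beta$ and $e$ is independent of $X$. Suppose the density of $e$ is bounded above and below near its two percentiles. Then Condition 3 holds with $\alpha=\beta$ for a suitable $L$. Under Condition 4, a coverage error $\tilde O(n^{-\beta/d})$ is therefore attainable. The unknown error law may be asymmetric and heavy tailed, and its density may be discontinuous.

### 4.3 Random Designs and Boundary Points

**Theorem 4** *Let $X_1,\dots,X_n$ be a random sample from a density that is bounded above near the origin, and bounded below near the origin on a nonempty open cone with vertex there. For a suitable $A$, Condition 4 fails with probability $O(n^{-c})$ for every $c$, and Condition 5 fails with probability $O(1/\log n)$.*

Thus the design density need not be continuous, and the rates are the same at interior points, edges and corners. The upper bounds also hold after averaging over such a design.

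### 4.4 Guaranteed Coverage

Suppose that coverage of at least $p_2-p_1$ is required throughout $\mathcal P$, and let $\alpha>0$. Add $e_n=n^{-\kappa}(\log n)^C$, with $C$ large, to the value of $U$ used for the upper limit. By Lemma 3 and the proof of Theorem 2(a), the coverage then lies between $p_2-p_1$ and $p_2-p_1+2e_n$ for large $n$. Under Condition 5, Theorem 1 shows that every valid procedure overcovers by this order, up to logarithms, for some law in $\mathcal P$.

## 5 Discussions

Useful conditional coverage is impossible without assumptions; see Lei and Wasserman (2014) and Barber et al. (2021). Corrections of percentile regression and localized conformal methods were developed by Romano, Patterson and Candès (2019), Guan (2023), Hore and Barber (2025), and Gibbs, Cherian and Candès (2025).

The closest bounds we know are those of Min, Peng and Zou (2026), who also average over the calibration sample. For localized conformal methods they obtain the order $(nh^d)^{-1/2}+h$, up to logarithms. In (3.3) the stochastic term is multiplied by $h'^\alpha$, which can be nearly as small as $n^{-\alpha/d}$. Conrad et al. (2026) and Ohn (2026) study the coverage realized by a given training sample. That criterion allows no cancellation between samples, and our faster rates do not apply to it. To our knowledge, the exponents $\kappa$ and $\kappa_\infty$ for $0<\alpha<\beta$, and the elbow, are new.

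Several ingredients have earlier origins. Estimating a coverage defect and correcting it is the idea of calibration (Beran, 1990; Hall and Rieck, 2001). Lemma 3 adapts the leave-one-out argument behind conformal prediction to a signed count; see Angelopoulos (2026) for leave-one-out bounds with nonmonotone criteria. The jitter plays the part of the smoothed loss of Fan, Hu and Truong. Lemma 5 is a first-moment relative of the bias–variance inequalities of Low (1995) and Derumigny and Schmidt-Hieber (2023). The use of two priors with matching moments follows Lepski, Nemirovski and Spokoiny (1999).

We have not determined the logarithmic factors, or the exponent for a finite order of smoothness in the response. The lower bounds concern coverage conditional on the design, and they use the absence of tail restrictions.

## 6 Bandwidth Selection

Put $r=n^{-z}$ in (3.2). The three terms have exponents

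$$\frac\beta d(1-2z),\qquad \frac{\beta}{2\beta+d}+\frac\alpha d(1-2z),\qquad \frac\alpha d+z.$$

The first two are nonincreasing in $z$, and the third is increasing. The third meets the first at $z=(\beta-\alpha)/(2\beta+d)$ and the second at $z=\beta d/\{(2\alpha+d)(2\beta+d)\}$. Both values lie in $[0,\beta/(2\beta+d)]$, and the smaller is $z_*=\kappa-\alpha/d$. Hence

$$n^{-\kappa}\le\min_{\delta_n\le r\le1}\Psi(r)\le3n^{-\kappa}.\tag{6.1}$$

The corresponding bandwidths are $h'=h_*$ and $h=\max\{2h_*,n^{-(1-2z_*)/d}\}$. They require knowledge of $\alpha$ and $\beta$.

For $0<\alpha<\beta$, this choice gives $P(T\ne0)\lesssim n^{-z_*}\to0$, by Lemma 3 and (7.6) below. Hence $\hat q=\tilde m(0)+o_P(\delta_n)$. The gain in coverage comes from an occasional correction, and the first-order behavior of the pilot is retained.

## 7 Proofs

The letters $C$ and $c$ denote positive constants, and $n$ is large. A quantity is *negligible* if it is uniformly smaller than every power of $1/n$. Lemmas 1–3 give the upper bounds, and Lemmas 4 and 5 the lower bounds.

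In Lemmas 1–3 we fix one level and drop the index $j$. Let $Q_0$ be the Taylor polynomial of $m$ at the origin, so that $|m(x)-Q_0(x)|\le C_1|x|^\beta$.

**Lemma 1** *Under Conditions 1, 2 and 4, except with negligible probability,*

$$\sup_{|x|\le H}|\tilde m(x)-Q_0(x)|\le CH^\beta.\tag{7.1}$$

**Proof** Let $D(Q)$ be the pilot criterion at $Q_0+Q$ minus its value at $Q_0$. With $e_i=Y_i-m(X_i)$ and $|v|\le\tau$,

$$E\{\ell(e_i-v)-\ell(e_i)\}=\int_0^v\{G(t|X_i)-p\}\,dt\in\Big[\frac{\lambda v^2}2,\frac{v^2}{2\lambda}\Big].$$

Consider the sphere $\sup_{|x|\le H}|Q|=C_2H^\beta$. For $Q$ on this sphere, every $H$-block contains a point with $|Q(X_i)|\ge C_2H^\beta/A$. Since $nH^{d+2\beta}=\Lambda$, a large constant $C_2$ gives

$$ED(Q)\ge\Lambda\Big\{\frac{\lambda}{2A}\Big(\frac{C_2}A-C_1\Big)^2-\frac{AC_1^2}{2\lambda}\Big\}\ge\Lambda.$$

The sum $D(Q)$ has at most $AnH^d$ independent terms, each bounded by $C_2H^\beta$. By Hoeffding's inequality, $P\{D(Q)<\Lambda/2\}\le e^{-c\Lambda}$.

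The function $D$ is $n$-Lipschitz, and the sphere has a $1/n$-net whose size is polynomial in $n$. So $D>0$ on the whole sphere, except with negligible probability. Since $D$ is convex and $D(0)=0$, all minimizers then lie inside. □

For the upper bounds we condition on a pilot satisfying (7.1). Define

$$R(t,x)=E\,G\big(\tilde m(x)-m(x)+t+s\xi\,\big|\,x\big).$$

Then $P(Z_i\le t)=R(t,X_i)$ and $P(Y_0\le\hat q)=ER(T,0)$. On $[-\tau/2,\tau/2]$, the slope of $R(\cdot,0)$ lies between $\lambda$ and $1/\lambda$.

**Lemma 2** *Suppose Conditions 1–3 hold with $\alpha>0$. For a $u$-block $B$ with $u\le H$, put $b(t)=\sum_{i\in B}v_iR(t,X_i)-R(t,0)$. For $|t|,|t'|\le\tau/2$,*

$$|b(0)|\lesssim u^\beta+\delta_nu^\alpha,\qquad |b(t)-b(t')|\lesssim u^\beta+|t-t'|u^\alpha.\tag{7.2}$$

**Proof** Expand $g(t|x)$ in $x$ and integrate over $t$. For $|v|\le\tau$ this gives

$$G(v|x)=p+\sum_{|\nu|<\alpha}x^\nu\Gamma_\nu(v)+\varrho(v,x).$$

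Here each $\Gamma_\nu$ is $L$-Lipschitz, $\varrho(0,x)=0$, and $|\varrho(v,x)-\varrho(v',x)|\le C|v-v'||x|^\alpha$. Since $|\tilde m(x)-m(x)+s\xi|\le CH^\beta\lesssim\delta_n$, the remainder $\varrho$ accounts for the terms containing $u^\alpha$ in (7.2).

Put $\bar\Gamma_\nu(v)=E\Gamma_\nu(v+s\xi)$. Its derivative of order $l\ge1$ is bounded by $Cs^{1-l}$. Let $\Pi=\tilde m-Q_0$. Replacing $\tilde m-m$ by $\Pi$ in the argument of $\bar\Gamma_\nu$ costs at most $C|x|^\beta$.

By (7.1) and equivalence of norms on polynomials, the derivatives of $\Pi$ of order $l$ are bounded by $CH^{\beta-l}$ on $|x|\le H$. By the chain rule, the derivatives of $\bar\Gamma_\nu(t+\Pi(x))$ of order $1\le l\le J$ are bounded by $C\Lambda^{J-1}H^{\beta-l}$. Since $|\nu|<J$, all derivatives of order $J$ of

$$x\mapsto x^\nu\bar\Gamma_\nu(t+\Pi(x))$$

are $\tilde O(H^{\beta-J})$. On $|x|\le u$ this function is therefore within $\tilde O(H^{\beta-J}u^J)=\tilde O(u^\beta)$ of a polynomial. Now apply (2.2). □

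**Lemma 3** *Suppose Conditions 1–4 hold with $\alpha>0$. Apply the first passage step to fixed numbers $|t_0|\le\tau_1$ and $|U|\le\lambda\tau_1/4$. Then*

$$|ER(T,0)-R(t_0,0)-U|\lesssim h'^\beta+|U|h'^\alpha,\qquad E|T-t_0|\lesssim|U|+h'^\beta,\tag{7.3}$$

*and $P(T\ne t_0)\le K|U|/A$.*

**Proof** Rounding does not cross zero, so $EN=KU/A$ and $E|N|=K|U|/A$. This proves the last assertion. Now condition on $N$. There is nothing to prove for $N=0$, and the two signs are symmetric, so let $N\ge1$.

Let $W(t)=\sum_{j=1}^K\sigma_j1(t_0<Z_j^*\le t)$. Let $T^*$ be the stopping point computed from all $K$ blocks, and $T^{(j)}$ the one computed without block $j$. The two sums agree for $t<Z_j^*$. Whether stopping occurs strictly before $Z_j^*$ is decided by that common part. Consequently

$$\sum_{j=1}^K\sigma_j1\big(t_0<Z_j^*\le T^{(j)}\big)=W(T^*).\tag{7.4}$$

For fixed $t\in[t_0,t_0+\tau_1]$, the sampling rule and Lemma 2 give

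$$A\,E\sigma_j1(t_0<Z_j^*\le t)=R(t,0)-R(t_0,0)+\tilde O\big(h'^\beta+(t-t_0)h'^\alpha\big).\tag{7.5}$$

In particular $EW(t_0+\tau_1)\ge2K\lambda\tau_1/(3A)$, whereas $N\le K\lambda\tau_1/(3A)$. By Hoeffding's inequality, $W$ reaches $N$ by $t_0+\tau_1$ except with probability $e^{-cK}$, which is negligible. The jitter excludes ties, so $W$ has jumps of size one. Thus $W(T^*)=N$ whenever $N$ is reached.

The pair $(\sigma_j,Z_j^*)$ is independent of $T^{(j)}$, so (7.5) applies with $t=T^{(j)}$. Take expectations in (7.4), and recall that $T$ is a uniformly chosen $T^{(j)}$. Conditionally on $N$,

$$ER(T,0)-R(t_0,0)=\frac{AN}K+\tilde O\big(h'^\beta+h'^\alpha E|T-t_0|\big).$$

The left side is at least $\lambda E|T-t_0|$. Since $h'^\alpha$ decreases as a power of $n$, the last term can be absorbed, giving $E|T-t_0|\lesssim|N|/K+h'^\beta$. Substitute this into the last display and average over $N$. □

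For the lower bounds, let $\varphi$ be a $C^\infty$ function on $\mathbb R^d$ with values in $[0,1]$, equal to one for $|x|\le1/2$ and to zero for $|x|\ge1$. Let $\chi$ be a $C^\infty$ function on $\mathbb R$, equal to one for $|y-p_2|\le2\tau$ and to zero for $|y-p_2|\ge3\tau$.

Let $\mathcal P_0$ consist of the laws in $\mathcal P$ with these three properties:

- the conditional density $f(y|x)$ lies in $[3/4,5/4]$ on $[0,1]$ and vanishes elsewhere;
- $f(\cdot|x)$ does not depend on $x$ for $|x|\le h_0$;
- $\|g_j(t|\cdot)\|_\alpha\le3/2$ for $|t|\le\tau$.

The *uniform law* is the one with $f(y|x)=1$ on $[0,1]$. It belongs to both $\mathcal P_0$ and $\mathcal P_\infty$.

**Lemma 4** *Under Condition 5, every prediction set satisfies*

$$EF(S\triangle I|0)\lesssim n^{\alpha/d}\varepsilon(S)\quad\text{for all laws in }\mathcal P_0,$$

$$\{EF(S\triangle I|0)\}^2\lesssim n^{\alpha/d}\varepsilon_\infty(S)\quad\text{for the uniform law.}$$

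**Proof** For the second assertion let $e(y)=(y-m_1(0))(y-m_2(0))$. For the first, let $e(y)$ be the sign of this product. Choose $c_1\in[0,1]$ so that $\int_I(e+c_1)\,dF(\cdot|0)=0$. With $\gamma=ch_0^\alpha$, multiply $f(y|x)$ by

$$1-\gamma\varphi(x/h_0)\{e(y)+c_1\}.$$

This preserves the mass of $I$ and removes some mass on each side of it. Spread the mass removed on the left uniformly over $[-z-1,-z]$, and that removed on the right over $[z,z+1]$, where $z$ is large.

The percentile curves are unchanged. Each $g_j(t|\cdot)$ changes by a bounded multiple of $\gamma\varphi(\cdot/h_0)$, and in the second case the multiple is quadratic in $t$. For small $c$, the new law therefore belongs to $\mathcal P$ in the first case and to $\mathcal P_\infty$ in the second.

By Condition 5 the distribution of the data is unchanged. Let $\varepsilon$ denote the relevant coverage error. Compare the two coverages and let $z\to\infty$. As $S$ is bounded, we obtain

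$$\gamma\,\Big|E\int_S(e+c_1)\,dF(\cdot|0)\Big|\le2\varepsilon.$$

Since $e$ is negative inside $I$ and positive outside,

$$E\int_{S\triangle I}|e|\,dF(\cdot|0)=E\int_S(e+c_1)\,dF(\cdot|0)-c_1\{EF(S|0)-F(I|0)\}\le\frac{2\varepsilon}\gamma+\varepsilon.$$

This proves the first assertion. In the second case, $\{y:|e(y)|\le u\}$ has probability at most $Cu$. Hence $\int_D|e|\,dF(\cdot|0)\ge cF(D|0)^2$ for every measurable set $D$, and Jensen's inequality completes the proof. □

**Lemma 5** *Assume Condition 4. Let $\delta_n\le u\le(\log n)^{-3}$, define $h$ by $nh^d=u^{-2}(\log n)^{-4}$, and let $0<\eta\le\delta_n$. Let $P\in\mathcal P_0$ satisfy $m_1(0)=p_1$, $|m_2(0)-p_2|\le\tau$ and $EF(S\triangle I|0)\le u$. Let $P'$, which need not belong to $\mathcal P$, have distribution functions*

$$F'(y|x)=F(y|x)-2\eta\varphi(x/h)\chi(y).$$

*Then $P(Y_0\in S)-P'(Y_0\in S)\ge\eta$, up to a negligible term.*

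**Proof** Throughout, $I$ is the ideal interval of $P$. Put $V=F'(S|0)-F'(I|0)$, so that $|V|\le1$ and $E|V|\le2u$. Let $\mathcal L$ be the likelihood ratio of the data under $P'$ and $P$. Then

$$P(Y_0\in S)-P'(Y_0\in S)=2\eta\,E\int_S\chi'(y)\,dy-E\{(\mathcal L-1)V\}.$$

Since $\int_I\chi'=1$, the first term is at least $2\eta(1-Cu)$.

The ratio $\mathcal L$ is a product of at most $Anh^d$ independent factors of mean one, each equal to $1+O(\eta)$. Put $\sigma=\eta(nh^d)^{1/2}=(\eta/u)(\log n)^{-2}$. Then $E\log\mathcal L=O(\sigma^2)$ and $E\mathcal L^2\le C$. By Hoeffding's inequality, $|\mathcal L-1|\le C\sigma\log n$ outside an event of negligible probability.

By the Cauchy–Schwarz inequality, that event contributes a negligible amount to $E\{(\mathcal L-1)V\}$. The remaining contribution is at most $Cu\sigma\log n=C\eta/\log n$. □

### 7.1 Proofs of Theorems 1 and 2

*Theorem 2(a).* The three steps use disjoint observations. Given the pilot, $U$ is an average of $k$ independent bounded variables. By Lemma 2,

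$$EU=p-R(0,0)+\tilde O(h^\beta+\delta_nh^\alpha).$$

Also $|p-R(0,0)|\le CH^\beta\lesssim(nh^d)^{-1/2}$. It follows that $EU\to0$ and

$$E|U|\lesssim(nh^d)^{-1/2}.\tag{7.6}$$

Since $k\ge\Lambda/A$, Hoeffding's inequality shows that $|U|\le\lambda\tau_1/4$ except with negligible probability. Applying Lemma 3 conditionally on $U$ gives

$$P(Y_0\le\hat q)=p+\tilde O\big(h^\beta+\delta_nh^\alpha+h'^\alpha(nh^d)^{-1/2}\big),\qquad E|\hat q-m(0)|\lesssim(nh^d)^{-1/2}.$$

It remains to combine the two limits. Condition 2 and $p_2-p_1\ge8\tau$ imply $m_2(0)-m_1(0)\ge\lambda\tau$. When both pilots satisfy (7.1), $|\hat q_j-m_j(0)|\le2\tau_1+o(1)$, so the limits do not cross. On that event,

$$F(\hat S|0)=F(\hat q_2|0)-F(\hat q_1|0),\qquad F(\hat S\triangle I|0)\le\lambda^{-1}\sum_j|\hat q_j-m_j(0)|.$$

The complementary event is negligible by Lemma 1. This proves (3.3), and the stated special case follows by substitution.

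*Theorem 2(b).* Put

$$u=\max\Big\{\delta_n,\ \sup_{\mathcal P_0}EF(S\triangle I|0)\Big\}\in[\delta_n,r].$$

We show that $\Psi(u)\lesssim\varepsilon(S)$. If $u>\delta_n$, Lemma 4 bounds the third term of $\Psi(u)$. If $u=\delta_n$, the third term does not exceed the first. If $u>(\log n)^{-3}$, then $\Psi(u)\lesssim un^{-\alpha/d}$ and we are done. So assume $u\le(\log n)^{-3}$, and take $h$ as in Lemma 5. With $H_0=n^{-1/(2\beta+d)}$, we have $2h_0\le h\le H_0/2$. It suffices to prove

$$h^\beta\lesssim\varepsilon(S)\qquad\text{and}\qquad\delta_nh^\alpha\lesssim\varepsilon(S).\tag{7.7}$$

For the first bound, apply Lemma 5 to the uniform law with $\eta=ch^\beta$. The law $P'$ has $m_1=p_1$, $m_2(x)=p_2+2\eta\varphi(x/h)$ and $g_1=g_2=1$. For small $c$ it belongs to $\mathcal P_\infty$. Hence $h^\beta\lesssim\varepsilon_\infty(S)\le\varepsilon(S)$.

For the second bound, put $M=\lceil\Lambda\rceil$, $\omega=c\delta_n/M$ and $\eta=c\omega h^\alpha$. For $|\mu|\le\delta_n$ and $\theta=\pm1$, let $P_{\mu,\theta}$ have distribution functions

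$$F_{\mu,\theta}(y|x)=y+\chi(y)\Big[-\mu\varphi(x/H_0)+\eta\varphi(x/h)\Big\{\theta-\cos\frac{y-p_2}\omega\Big\}\Big],\qquad0\le y\le1.$$

For small $c$, the densities $f_{\mu,\theta}$ lie in $[3/4,5/4]$.

Let $\mu_l=l\pi\omega$ for $0\le l\le M$. Suppose $\mu=\mu_l$ and $\theta=(-1)^l$. Because $\varphi(x/H_0)=1$ wherever $\varphi(x/h)\ne0$, direct substitution gives $m_1=p_1$, $g_1=1$, and

$$m_2(x)=p_2+\mu_l\varphi(x/H_0),\qquad g_2(t|x)=1+ch^\alpha\varphi(x/h)\sin\frac{\mu_l+t}\omega.$$

As $\mu_l\le\pi cH_0^\beta$, this law belongs to $\mathcal P_0$ for small $c$.

Let $\Gamma(\mu)$ be the coverage of $S$ under $P_{\mu,-1}$. For odd $l$, the law $P_{\mu_l,-1}$ is in the model. For even $l$, the law $P_{\mu_l,1}$ is in the model, and Lemma 5 applies to it with $P'=P_{\mu_l,-1}$. Up to a negligible term, therefore,

$$\begin{aligned}\Gamma(\mu_l)&\ge p_2-p_1-\varepsilon(S)&&\text{for odd }l,\\ \Gamma(\mu_l)&\le p_2-p_1+\varepsilon(S)-\eta&&\text{for even }l.\end{aligned}\tag{7.8}$$

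We show that $\Gamma$ is too smooth to alternate in this way unless $\varepsilon(S)$ is at least of order $\eta$. Write

$$\Gamma(\mu)=E_{0,-1}\Big[F_{\mu,-1}(S|0)\prod_{i=1}^n\Big\{1-\mu\frac{\varphi(X_i/H_0)\chi'(Y_i)}{f_{0,-1}(Y_i|X_i)}\Big\}\Big].$$

This formula extends $\Gamma$ to an entire function of $\mu$. Each factor of the product has mean squared modulus $1+O(|\mu|^2)$, because $\int\chi'=0$. At most $AnH_0^d=A\delta_n^{-2}$ factors differ from one. By the Cauchy–Schwarz inequality, $|\Gamma|\le C$ on the complex disc $|\mu|\le\delta_n$.

Take $\pi c\le1/2$. By Cauchy's estimates, $\Gamma$ is within $C2^{-M}$ of its Taylor polynomial of degree $M-1$ at every $\mu_l$. An $M$th difference annihilates that polynomial, so

$$\Big|\sum_{l=0}^M(-1)^l\,2^{1-M}\binom Ml\Gamma(\mu_l)\Big|\le C2^{-M}.$$

The weights $2^{1-M}\binom Ml$ sum to one over the even $l$, and also over the odd $l$. With (7.8), this gives $\eta\le2\varepsilon(S)$ up to a negligible term. Since $\eta\gtrsim\delta_nh^\alpha$, which exceeds a fixed power of $1/n$, (7.7) follows.

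*Theorem 1.* Every prediction set has $\rho(S)\le1$, so the lower bound follows from Theorem 2(b) and (6.1). For $\alpha>0$, the upper bound follows from Theorem 2(a) and (6.1). For $\alpha=0$ we have $n^{-\kappa}=\delta_n$, and it follows from Lemma 1 and Condition 2. □

### 7.2 Proof of Theorem 3

*Lower bound.* Let $u$ be the larger of $\delta_n$ and the value of $EF(S\triangle I|0)$ under the uniform law. If $u>\delta_n$, Lemma 4 gives $\varepsilon_\infty(S)\gtrsim u^2n^{-\alpha/d}$. If $u\le(\log n)^{-3}$, the proof of the first bound in (7.7) gives $\varepsilon_\infty(S)\gtrsim(nu^2)^{-\beta/d}$.

When $u>(\log n)^{-3}$, the first bound suffices. When $u=\delta_n$, the second does. In the remaining case both apply, and

$$\max\{u^2n^{-\alpha/d},(nu^2)^{-\beta/d}\}\ge n^{-\kappa_\infty}.$$

*Upper bound.* For $\alpha=\beta$ this is contained in Theorem 1, so let $\alpha<\beta$. Put

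$$r^2=n^{-(\beta-\alpha)/(\beta+d)},\qquad h=(nr^2)^{-1/d},\qquad h'=h_*.$$

Then $h^\beta=r^2n^{-\alpha/d}=n^{-\kappa_\infty}$, $H^\beta\le r$ and $4h'\le h\le H/2$. Condition on a pilot satisfying (7.1). We construct a nearly unbiased starting point $t_0$, whose coverage defect is of second order, and then estimate that defect.

*Step 1: Taylor coefficients.* We may assume that $\zeta$ is so small that $w=n^{-\zeta/2}\ge r^{1/2}$. Fix an integer $D\ge2$ with $r^D\le h^\beta$. Put

$$a_l(x)=\frac1{l!}\,\partial_y^lF(y|x)\Big|_{y=\tilde m(x)},\qquad Q_*=Q_0-\tilde m.$$

Expanding the identity $F(m(x)|x)=p$ about $\tilde m(x)$ gives

$$\sum_{l=0}^Da_l(x)Q_*(x)^l=p+O(h^\beta),\qquad|x|\le h.\tag{7.9}$$

Let $\Phi$ be the integral from $-\infty$ of a $C^\infty$ kernel supported by $[-1,1]$, and set

$$\hat a_{li}=\frac1{l!}\,\partial_y^l\Phi\Big(\frac{y-Y_i}w\Big)\Big|_{y=\tilde m(X_i)}.$$

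For a kernel of sufficiently high fixed order, $E\hat a_{li}=a_l(X_i)+O(h^\beta)$ and $|\hat a_{li}|\le Cw^{-l}$ for $0\le l\le D$.

Divide the $h$-blocks into a sufficiently large fixed number of groups of comparable size. For a group and numbers $f_i$ attached to its points, let $\mathcal I[f_i]$ be the average over its blocks of the interpolating polynomials. Write $\|\cdot\|$ for the supremum over $|x|\le h$. The operator $\mathcal I$ reproduces polynomials, and $\|\mathcal I[f_i]\|\le A\max|f_i|$. If the $f_i$ are independent and bounded by one, Hoeffding's inequality gives $\|\mathcal I[f_i-Ef_i]\|\lesssim r$, except with negligible probability.

Use one group to form $\hat g=\max\{\lambda/2,\mathcal I[\hat a_{1i}](0)\}$. For $|x|\le h$ we have $a_1(x)=g(0|0)+O(H^\beta+h^{\min(\alpha,1)})$. Also $r/w\le r^{1/2}$. So, except with negligible probability,

$$|1-a_1(x)/\hat g|\le n^{-c}\qquad\text{for }|x|\le h.$$

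Condition on such a value of $\hat g$.

*Step 2: a nearly unbiased fit.* Define estimates of $Q_*$ in generations. Those of generation zero are equal to zero. Given $D$ estimates $\hat Q_1,\dots,\hat Q_D$ of one generation, based on disjoint groups, use a fresh group to form

$$\hat Q=\hat Q_1-\hat g^{-1}\,\mathcal I\Big[\sum_{l=0}^D\hat a_{li}\,\hat Q_1(X_i)\cdots\hat Q_l(X_i)-p\Big].$$

Only a fixed number of generations will be used, so every estimate is bounded by a power of $n$.

By induction, $\|\hat Q\|\lesssim r$ except with negligible probability. Indeed, when the $\hat Q_l$ satisfy this bound, the expression in brackets is bounded and has conditional mean $\tilde O(r)$.

Let $b_l=E\hat Q_l-Q_*$ and $\bar b=\max_l\|b_l\|$, so that $\bar b\lesssim r$. The factors in each product are independent. By (7.9), the expression in brackets thus has mean

$$a_1(X_i)b_1(X_i)+\tilde O(r\bar b+h^\beta).$$

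Since $\mathcal I$ reproduces $b_1$,

$$\|E\hat Q-Q_*\|\le\big\|\mathcal I[\{1-a_1(X_i)/\hat g\}b_1(X_i)]\big\|+\tilde O(r\bar b+h^\beta)\lesssim n^{-c}\bar b+h^\beta.$$

After a fixed number of generations the bias is $\tilde O(h^\beta)$.

Evaluate $D+1$ such estimates, based on disjoint groups, at the origin. This gives independent variables $V_0,\dots,V_D$. Each is $\tilde O(r)$ except with negligible probability. Each has mean $v_*+\tilde O(h^\beta)$, where $v_*=m(0)-\tilde m(0)$.

*Step 3: the coverage defect.* Take $t_0=V_0$, and put $V=V_0+s\xi$. By Taylor's formula,

$$ER(t_0,0)=\sum_{l=0}^Da_l(0)EV^l+\tilde O(h^\beta).$$

Subtract (7.9) at $x=0$, and use $EV=v_*+\tilde O(h^\beta)$. This gives

$$ER(t_0,0)-p=\sum_{l=2}^Da_l(0)\,E\big(V^l-V_1\cdots V_l\big)+\tilde O(h^\beta).\tag{7.10}$$

Choose one $2h'$-block $B$, which is disjoint from all the blocks used elsewhere, and put $\bar a_l=\sum_{i\in B}v_i\hat a_{li}$. For $l\ge2$,

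$$l!\,a_l(x)=\partial_t^{l-1}g\big(\tilde m(x)-m(x)\,\big|\,x\big).$$

In $\mathcal P_\infty$, the Taylor coefficients in $x$ of $\partial_t^{l-1}g(t|x)$ have bounded derivatives in $t$ of every order. The proof of Lemma 2 therefore applies without any jitter. It shows that $a_l$ is within $\tilde O(h'^\alpha)$ of a polynomial on $|x|\le2h'$. Hence $E\bar a_l=a_l(0)+\tilde O(h'^\alpha+h^\beta)$.

Define

$$U=-\sum_{l=2}^D\bar a_l\big(V^l-V_1\cdots V_l\big).$$

By independence and (7.10),

$$EU=p-ER(t_0,0)+\tilde O(h^\beta+r^2h'^\alpha).$$

Moreover, $U$ is bounded by a power of $n$, and $|U|\lesssim r^2/w^2$ except with negligible probability. Apply Lemma 3 conditionally on $(t_0,U)$. It yields

$$|P(Y_0\le\hat q)-p|\lesssim h^\beta+r^2w^{-2}h'^\alpha\lesssim n^{-\kappa_\infty+\zeta}.$$

Since $|T|\le2\tau_1$ except with negligible probability, the two limits combine as in Section 7.1. □

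### 7.3 Proof of Theorem 4

The part of the cone with $1/2<|x|<1$ is open. It therefore contains points $z_1,z_2,\dots$, as many as a block requires, on which polynomial interpolation is unique. For small $c$, the closed balls of radius $2c$ about these points are disjoint and lie in the same open set. By continuity, for small $c$ every choice of one point from each ball satisfies (2.1) for $h=1$, with a common constant.

For small $u$, the ball of radius $cu$ about $uz_i$ has probability at least a constant times $u^d$. The ball $|x|\le u$ has probability at most $Cu^d$. Apply Chernoff's inequality to the corresponding counts, for $u$ in a geometric grid with ratio $1+c$ starting at $h_*$. There are $O(\log n)$ counts, and each has mean at least a constant times $\Lambda$. Except with negligible probability, all are within a factor two of their means.

For $u\le u'\le(1+c)u$, the ball of radius $cu$ about $uz_i$ lies in the ball of radius $2cu'$ about $u'z_i$. Taking one design point from each ball repeatedly gives disjoint $u'$-blocks. This proves Condition 4 for a large $A$. Finally, Condition 5 fails with probability at most $Cnh_0^d=C/\log n$. □
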